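# Tight Normal Comparison Bounds On The Expected Highest Order Statistic For Large Covariance Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the expected highest order statistic $E[x_{n:n}]$ of random variables with zero means can exceed its value under the normal distribution with the same covariance matrix. Suppose that this matrix has rank at most $d$, and that $d$ is at least an absolute constant $d_0$. We show that, for any number $n$ of variables, the ratio is at most $d/(\sqrt{d+1}\,m_{d+1})$, where $m_r$ is the expected maximum of $r$ independent standard normal variables. The constant is attained, and we identify all covariance matrices that attain it. Under the same assumptions, we extend the bound to every sublinear function of the variables, and we find the tight constant for the largest absolute value. It follows that, for $d\ge d_0$, the space $\ell_\infty^d$ has the largest Gaussian cotype 2 constant (defined with first moments) among $d$-dimensional normed spaces. The threshold $d_0$ is not computed, and the tight constants for smaller $d$ remain open.

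## 1 Introduction

Let $\boldsymbol x=(x_1,\dots,x_n)$ be a random vector with zero means and covariance matrix $Q$, written $\boldsymbol x\sim(\boldsymbol 0,Q)$. Its order statistics are $x_{1:n}\le\dots\le x_{n:n}$. When nothing else is known, there are two common ways to evaluate $E[x_{n:n}]$. One is to use the normal vector $\boldsymbol g\sim N(\boldsymbol 0,Q)$, and the other is to use the worst case:

$$Z^N=E[g_{n:n}],\qquad Z^*=\sup_{\boldsymbol x\sim(\boldsymbol 0,Q)}E[x_{n:n}].$$

Bertsimas, Natarajan and Teo [4] showed that $Z^*$ can be computed by semidefinite optimization. We ask how far apart the two numbers can be. In applications, a very large number of variables is often driven by far fewer factors. We therefore fix the rank of $Q$ and leave $n$ unrestricted.

**Definition 1** *The worst-case ratio $R_d$ is the supremum of $Z^*/Z^N$ over all $n$ and all $n\times n$ covariance matrices $Q$ of rank at most $d$ with $Z^N>0$.*

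Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi(s)=2\Phi(s)-1$ for $s\ge 0$. For real $r\ge1$, let $m_r$ and $\bar m_r$ be the means of the distributions $\Phi^r$ and $\bar\Phi^r$. Define:

$$C_d=\frac{d}{\sqrt{d+1}\;m_{d+1}}\sim\sqrt{\frac{d}{2\ln d}}.\tag{1}$$

### Some Known Bounds

For identical means and variances, Arnold and Groeneveld [2] obtained the tight bound $\mu+\sigma\sqrt{n-1}$ on $E[x_{n:n}]$. It is attained when one randomly chosen variable is high and the others are low. For a general covariance matrix, Ahipasaoglu, Li and Natarajan [1] rewrote the bound of [4] as the maximum of the trace of a matrix square root.

The order of magnitude $\sqrt{d/\ln d}$ is classical in the theory of normed spaces, where the corresponding quantity is the Gaussian cotype 2 constant; see [7] and [15]. Mohammadigohari [9] recently used this constant to bound the loss from replacing a worst-case law by the normal law. These estimates involve unspecified absolute constants or the cotype constant itself, and do not identify an extremal case.

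The closest exact result is geometric. Complementing a theorem of Barthe [3], Schmuckenschläger [13] proved the following.

> Among convex bodies whose smallest-volume enclosing ellipsoid is the unit ball, the regular simplex is the unique minimizer of the mean width.

The symmetric case is due to Schechtman and Schmuckenschläger [12], and stability versions are given in [5]. These results control $Z^*/Z^N$ only when the factor loadings are in this special position. The ratio changes under linear maps of the loadings, so the general case cannot be reduced to that position. Mulgund's recent proof of the simplex mean width conjecture [10] bounds $Z^N$ from above, whereas we need a bound from below.

### Contributions

Our results are the following. All of them assume zero means, apart from one remark in Section 4.

(a) In Section 2, we prove that $R_d=C_d$ for $d\ge d_0$ and characterize equality. For the same $d$, we find the tight constant for $\max_i|x_i|$. The main tool is a bound on normal probabilities in terms of an effective rank, which holds in every dimension.

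(b) In Section 3, for $d\ge d_0$, we extend the bound to sublinear functions and to the $k$th order statistic. The latter bound is tight when $n\ge(d+1)(n-k+1)$.

(c) In Section 4, again for $d\ge d_0$, we give applications to option pricing, to enclosing ellipsoids and to cotype.

The proof gives a very large $d_0$. For $d<d_0$ we obtain only $C_d\le R_d\le C_{d_0}$.

## 2 Bounds On Expected Highest Order Statistic

If $Q$ has rank at most $d$, we can write $Q_{ij}=\langle t_i,t_j\rangle$ with loadings $T=(t_1,\dots,t_n)$ in $\mathbb R^d$. Then $x_i=\langle t_i,\xi\rangle$, where $\xi$ has mean zero and covariance $I_d$. Let $w$ denote a standard normal vector of the appropriate dimension, and let $h(u)=\max_i\langle t_i,u\rangle$. Thus $Z^N=E[h(w)]$.

**Theorem 1** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $Q$ has rank at most $d$, then:*

$$Z^*\le C_d\,Z^N.\tag{2}$$

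*If $Z^N>0$, equality holds exactly when the convex hull of $T$ is a regular $d$-dimensional simplex. In particular, $R_d=C_d$.*

We first remove the unknown distribution from the problem. For a probability vector $p$, define:

$$\bar t=\sum_ip_it_i,\qquad A=A(T,p)=\Big(\sum_ip_i(t_i-\bar t)(t_i-\bar t)^\top\Big)^{1/2}.$$

The next proposition is the easy half of the formula in [1].

**Proposition 1** *Let $\xi$ have mean zero and covariance at most $I_d$. Let $i^*$ be a random index with distribution $p$, possibly dependent on $\xi$. Then $E\langle t_{i^*},\xi\rangle\le\operatorname{tr}A(T,p)$.*

**Proof.** The left side equals $E\langle t_{i^*}-\bar t,\xi\rangle$. Apply the Cauchy–Schwarz inequality to each coordinate in an eigenbasis of $A$. ■

Taking $i^*$ to be a maximizing index gives $Z^*\le\max_p\operatorname{tr}A(T,p)$. Hence $R_d\le1/c$, where:

$$c=\inf_{n,\,T,\,p}\ \frac{E[h(w)]}{\operatorname{tr}A(T,p)}.\tag{3}$$

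We show that $c=1/C_d$. Optimality conditions first show that, at a minimizer of (3), no eigenvalue of $A$ is much larger than the average. For such a matrix, unequal eigenvalues increase the variance by more than they cost in effective rank. This forces the eigenvalues to be equal.

All implied constants below are absolute, and $d$ is taken sufficiently large wherever needed.

### 2.1 An Extremal Probability Distribution

Let $n=d+1$, let $i^*$ be uniform on $\{1,\dots,n\}$, and set $x_i=\mathbb I\{i^*=i\}-1/n$. This is the distribution of Arnold and Groeneveld. Its covariance matrix $(I_n-\boldsymbol 1\boldsymbol 1^\top/n)/n$ has rank $d$, and its loadings form a regular simplex. We have $E[x_{n:n}]=d/n$ and $Z^N=m_n/\sqrt n$, so the ratio is $C_d$.

The ratio $Z^*/Z^N$ depends only on the convex hull of $T$, and it is unchanged by translation, rotation and scaling. So it is at least $C_d$ for every regular simplex. Since $m_n\le\sqrt{2\ln n}$, we also obtain:

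$$c\le1/C_d\le\sqrt{3\ln d/d}.\tag{4}$$

### 2.2 Structure Of A Minimizer

Call $(T,p)$ *normalized* if $\bar t=0$, $\operatorname{tr}A=1$, the $t_i$ are distinct and all $p_i>0$. Any pair can be normalized without increasing the ratio in (3).

For a normalized pair, $h\ge0$. Therefore $h(u)\ge\langle t_i,u\rangle^+$, which gives:

$$|t_i|\le\sqrt{2\pi}\,E[h(w)].\tag{5}$$

By Carathéodory's theorem, we may delete all but $d(d+3)/2+1$ points and adjust $p$ so that $\bar t$ and $A$ are unchanged. Compactness now shows that a normalized minimizer exists.

**Proposition 2** *Let $(T,p)$ be a normalized minimizer of (3). Let $z_i=A^{-1}t_i$, with the inverse taken on the span of $T$. Then $\langle t_i,z_i\rangle=1$ for all $i$, and the largest eigenvalue $\lambda$ of $A$ is $O(\sqrt{\ln d}/d)$.*

**Proof.** *Optimality conditions.* The vector $p$ maximizes $\operatorname{tr}A(T,\cdot)$. The derivative in a direction $\delta$ with $\sum_i\delta_i=0$ is $\frac12\sum_i\delta_i\langle t_i,z_i\rangle$. So $\langle t_i,z_i\rangle$ does not depend on $i$, and its $p$-average is $\operatorname{tr}A=1$.

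We have $\sum_ip_iz_i=0$ and $\sum_ip_iz_iz_i^\top\preceq I_d$. By Proposition 1 and (3), the function

$$\tilde T\mapsto E\big[\max_i\langle\tilde t_i,w\rangle\big]-c\sum_ip_i\langle\tilde t_i,z_i\rangle$$

is nonnegative, and it vanishes at $T$. The index $i^*$ attaining $h(w)$ is almost surely unique, so this function is differentiable at $T$. Therefore $E[w\,\mathbb I\{i^*=i\}]=c\,p_iz_i$, which implies:

$$E[h(w)\,\mathbb I\{i^*=i\}]=c\,p_i,\qquad E[t_{i^*}w^\top]=cA.\tag{6}$$

*The loadings are short.* Let $\Lambda=\max_i|t_i|=|t_1|$, and note that $\lambda^2\le\operatorname{tr}A^2\le\Lambda^2$. Put $e=t_1/\Lambda$, let $w_\perp$ be the component of $w$ orthogonal to $e$, and let $f(r)=h(w_\perp+re)$. The function $f$ is convex, and $f(r)\ge\max(0,\Lambda r)$.

By the inequalities of Jensen and Markov, $f(0)\le2c$ with probability at least $1/2$. On this event, the slope of $f$ is at least $3\Lambda/4$ at $r=8c/\Lambda$ and at most $\Lambda/4$ at $r=-8c/\Lambda$. By (6) and integration by parts:

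$$c\Lambda\ge c\langle e,Ae\rangle=E\int\phi\,df'\ge\frac\Lambda4\,\phi(8c/\Lambda).$$

Together with (4), this gives:

$$c^2/\Lambda^2\ge(\ln d)/96,\qquad\Lambda^2\le288/d.\tag{7}$$

*A variance bound.* Let $B_r$ be a Brownian motion in $\mathbb R^d$. For $0\le r<1$, let $N_r$ be the Hessian of $u\mapsto E[h(u+\sqrt{1-r}\,w)]$ at $u=B_r$. Since $h$ is convex and $\Lambda$-Lipschitz, $0\preceq N_r\preceq\Lambda(1-r)^{-1/2}I_d$. Moreover, $N_r$ is a martingale with mean $E[t_{i^*}w^\top]=cA$.

Now let $e$ be a unit eigenvector of $A$ for $\lambda$. Itô's isometry, applied to $\langle e,\nabla h(B_1)\rangle$, gives:

$$\operatorname{Var}\langle e,t_{i^*}\rangle=\int_0^1E|N_re|^2\,dr\le\int_0^1\frac{\Lambda\,E\langle e,N_re\rangle}{\sqrt{1-r}}\,dr=2\Lambda c\lambda.$$

*Conclusion.* Let $y=E\langle e,t_{i^*}\rangle$. The variance of $\langle e,t_i\rangle$ under $p$ is $\lambda^2$, so (6) yields:

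$$c\lambda^2\le E\big[(\langle e,t_{i^*}\rangle-y)^2h(w)\big]\le21c\cdot2\Lambda c\lambda+4\Lambda^2E[h(w)-21c]^+.$$

Gaussian concentration gives $P(h(w)>c+r)\le e^{-r^2/(2\Lambda^2)}$. By (5) and (7):

$$E[h(w)-21c]^+\le\frac{\Lambda^2}{20c}\,e^{-200c^2/\Lambda^2}\le\frac{c}{d^2}.$$

Hence $\lambda\le42\Lambda c+2\Lambda/d$. The claim follows from (4) and (7). ■

### 2.3 Bounds On Normal Probabilities

The results of this subsection hold in every dimension. For real $s$, consider the density on $(0,\infty)$ proportional to $e^{su-u^2/2}$. With $\rho=\phi(s)/\Phi(s)$, its mean, variance and third cumulant are:

$$a=s+\rho,\qquad v=a'=1-\rho a,\qquad v'=\rho(a^2-v).$$

Primes denote derivatives in $s$, and $\rho'=-\rho a$. The mean $a$ increases from $0$ to $\infty$, so we may define $V:(0,\infty)\to(0,1)$ by $V(a^2)=v$.

**Lemma 1**

*(a) Suppose that a density on $(0,\infty)$ has mean $a$ and equals $e^{-u^2/2}$ times a log-concave function. Then its variance is at most $V(a^2)$.*

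*(b) The function $V$ is increasing and concave.*

**Proof.** We use the cut criterion of Karlin and Novikoff [8]. Let $f\ne f_0$ be densities with the same mean such that $f/f_0$ is log-concave. Then $f>f_0$ exactly on an interval. Since the masses and means agree, its endpoints $u_1,u_2$ are finite. Hence $\int(u-u_1)(u-u_2)(f-f_0)\,du<0$, so $f$ has the smaller variance. This proves (a). Taking $f_0$ to be exponential also shows that $v<a^2$.

For (b), put $q=1-v/a^2\in(0,1)$, $\ell=\rho a/v$ and $X=\ell q$. Then the derivative of $V$ at $a^2$ is $v'/(2av)=X/2>0$. Let $J=X-2+4q-q^2$. Direct differentiation gives:

$$\ell'=-a\ell(1+\ell)q,\qquad q'=a(1-q)(2q-q^2-J),\qquad X'=-a\ell J.$$

Therefore $J'=X'+(4-2q)q'$ is positive wherever $J\le0$.

As $s\to-\infty$, the moments of the variable rescaled by $|s|$ converge to those of the standard exponential distribution. So $q\to0$, $X\to2$ and $J\to0$. If $J\le0$ at some point, then $J$ would be negative and increasing everywhere to the left of that point, contradicting this limit. Thus $J>0$, so $X$ is decreasing and $V$ is concave. ■

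Define the decreasing function:

$$\Omega(\tau)=\frac12\int_\tau^\infty\frac{1-V(u)}{u}\,du.$$

It satisfies:

$$\frac{d\Omega}{d\tau}(a^2)=-\frac{\rho}{2a},\qquad\Omega(a^2)=-\ln\Phi(s)-\frac{\rho^2}2.\tag{8}$$

For the second identity, both sides have $s$-derivative $-\rho v$ and vanish as $s\to\infty$. By the first identity, $\Omega(a^2)$ is convex both in $a^2$ and in $a$.

**Proposition 3** *Let $\mathcal K=\{u\in\mathbb R^D:\langle y_i,u\rangle\le1\text{ for all }i\}$, and let $\Sigma=\sum_i\omega_iy_iy_i^\top\neq0$ for a probability vector $\omega$. Put $H=\min_bE[e^{\langle b,w\rangle}\mathbb I\{w\in\mathcal K\}]$. Then:*

$$-\ln H\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\;\Omega\Big(\frac1{\operatorname{tr}\Sigma}\Big).\tag{9}$$

*If $\Sigma$ is nonsingular, then also:*

$$-\ln H\ge D\;\Omega\Big(\frac{1}{D(\det\Sigma)^{1/D}}\Big).\tag{10}$$

**Proof.** For $r\ge0$, define $H(r)\le1$ in the same way, using the normal law with covariance $\Gamma_r=(I_D+r\Sigma)^{-1}$. The origin is interior to $\mathcal K$, so the minimizing $b$ exists, is unique and is smooth in $r$.

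Let $U$ follow this normal law, restricted to $\mathcal K$ and tilted by the minimizing $e^{\langle b,u\rangle}$. The first order condition in $b$ says that $E[U]=0$. Put $\gamma_i=\langle y_i,\Gamma_ry_i\rangle$ and $\gamma=\sum_i\omega_i\gamma_i=\operatorname{tr}(\Sigma\Gamma_r)$. Then:

$$\frac{d}{dr}\ln H(r)=\frac12\Big(\gamma-\sum_i\omega_iE\langle y_i,U\rangle^2\Big).$$

Marginals of log-concave functions are log-concave [11]. Hence, for $y_i\ne0$, Lemma 1(a) applies to $(1-\langle y_i,U\rangle)/\sqrt{\gamma_i}$, whose mean is $\gamma_i^{-1/2}$. It gives $E\langle y_i,U\rangle^2\le\gamma_iV(1/\gamma_i)$.

By Lemma 1(b), the function $\gamma\mapsto\gamma V(1/\gamma)$ is concave. Applying Jensen's inequality and integrating over $r$, we obtain:

$$-\ln H\ge\frac12\int_0^\infty\gamma\,\big(1-V(1/\gamma)\big)\,dr.\tag{11}$$

The Cauchy–Schwarz inequality for the eigenvalues of $\Sigma$ gives:

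$$\frac1\gamma\le\frac1{\operatorname{tr}\Sigma}+r\,\frac{\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2}.$$

Since $(1-V(u))/u$ is decreasing, (9) follows from (11).

For (10), put $\tau(r)=\det(\Sigma^{-1}+rI_D)^{1/D}/D$. Then $d\ln\tau=\gamma\,dr/D$, and $1/\gamma\le\tau$ by the arithmetic-geometric mean inequality. So the right side of (11) is at least $\frac D2\int(1-V(\tau))\,d\ln\tau=D\,\Omega(\tau(0))$. ■

We apply this after adding a common normal term to all the variables, as in [3] and [13]. Let $\hat t_i\in\mathbb R^D$ have last coordinate $D^{-1/2}$, and suppose that the other coordinates have $p$-average zero, where all $p_i>0$. Define:

$$M=\max_i\langle\hat t_i,w\rangle,\qquad S=\sum_ip_i\hat t_i\hat t_i^\top,\qquad\sigma^2=\operatorname{tr}S,\qquad\theta=\frac{\sigma^4}{\operatorname{tr}S^2}\le D.$$

We call $\theta$ the effective rank.

**Proposition 4**

*(a) Suppose that $\sigma\ge1$ and $DS\preceq L^2I_D$, where $L\ge1$. Then $P(M\le\sigma s)\le\Phi(s)^\theta$ for every $s$ with $L^2\rho\le a$.*

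*(b) Suppose that $S$ is nonsingular. Define the probability vector $\tilde p_i=p_i\langle\hat t_i,S^{-1}\hat t_i\rangle/D$, and let:*

$$\kappa=\det(DS)^{1/(2D)}\exp\Big(-\sum_i\tilde p_i\ln\frac{\tilde p_i}{p_i}\Big).$$

*If $\kappa\le1$, then $P(M\le\kappa s)\le\Phi(s)^{D\kappa^2}$ for every real $s$.*

**Proof.** Fix a level $r$. Let $b=E[w\mid M\le r]$, with last coordinate $b_D$ and remaining part $b_\circ$. Put $a_i=r-\langle\hat t_i,b\rangle>0$ and $y_i=\hat t_i/a_i$. Translation by $-b$ maps the set $\{M\le r\}$ to $\mathcal K$. The tilt $-b$ centers the normal law on $\mathcal K$, so it is the minimizing tilt. Hence:

$$-\ln P(M\le r)=\tfrac12|b|^2-\ln H.\tag{12}$$

(a) Let $r=\sigma s$, $y=-b_D/(\sigma\sqrt D)$ and $\nu=\langle b_\circ,Sb_\circ\rangle/\sigma^2$. Then:

$$\sum_ip_ia_i^2=\sigma^2\big((s+y)^2+\nu\big),\qquad|b|^2\ge\theta\,(y^2+\nu/L^2).$$

Take $\omega_i$ proportional to $p_ia_i^2$, so that $\Sigma=S/\sum_ip_ia_i^2$. We use (9), (12) and the tangent to $\Omega$ at $a^2$ given by (8):

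$$\begin{aligned}-\frac1\theta\ln P(M\le r)&\ge\frac{y^2}2+\frac\nu{2L^2}+\Omega\big((s+y)^2+\nu\big)\\&\ge-\ln\Phi(s)+\frac12\Big(1-\frac\rho a\Big)(y-\rho)^2+\frac\nu2\Big(\frac1{L^2}-\frac\rho a\Big).\end{aligned}$$

The last two terms are nonnegative.

(b) Let $r=\kappa s$, $y=-b_D/(\kappa\sqrt D)$ and $\omega=p$. The Ball–Barthe inequality [5, Eq. (9)] states that if unit vectors $e_i$ and positive weights $c_i$ satisfy $\sum_ic_ie_ie_i^\top=I_D$, then $\det\sum_ic_i\delta_ie_ie_i^\top\ge\prod_i\delta_i^{c_i}$ for all $\delta_i>0$.

Apply it to the directions of $S^{-1/2}\hat t_i$, with $c_i=D\tilde p_i$ and $\delta_i=a_i^{-2}$. Then apply Jensen's inequality in the form $\sum_i\tilde p_i\ln(a_ip_i/\tilde p_i)\le\ln\sum_ip_ia_i$. This gives:

$$D(\det\Sigma)^{1/D}\ge\det(DS)^{1/D}\prod_ia_i^{-2\tilde p_i}\ge\frac{\kappa^2}{(\sum_ip_ia_i)^2}=\frac1{(s+y)^2},$$

where $s+y>0$. We use (10), (12), $\kappa\le1$ and the tangent to $a\mapsto\Omega(a^2)$, which has slope $-\rho$:

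$$-\frac{\ln P(M\le r)}{D\kappa^2}\ge\frac{y^2}2+\Omega\big((s+y)^2\big)\ge-\ln\Phi(s)+\frac{(y-\rho)^2}2.$$

■

### 2.4 Proof Of Theorem 1

Let $(T,p)$ be any normalized minimizer of (3), and choose coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put $D=d+1$ and $L=(\ln d)^{1/3}$, and let "avg" denote an average over $j=1,\dots,D$. Define:

$$\alpha_j=d\lambda_j\ \ (j\le d),\qquad\alpha_D=1,\qquad\beta_j=\min(\alpha_j,L),\qquad\eta^2=\operatorname{avg}(\beta_j-1)^2.$$

Note that $\operatorname{avg}\alpha_j=1$. Define $\hat t_i\in\mathbb R^D$ by:

$$\hat t_{ij}=\frac d{\sqrt D}\,\frac{\beta_j}{\alpha_j}\,t_{ij}\ \ (j\le d),\qquad\hat t_{iD}=\frac1{\sqrt D},$$

with $0/0=1$. Then $S=\operatorname{diag}(\beta_j^2)/D$. Shrinking the covariance of a normal vector cannot increase the expectation of a convex function. Hence, by (4):

$$E[M]\le dc/\sqrt D\le m_D.\tag{13}$$

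We will prove that:

$$E[M]\ge m_D+\tfrac12\min(\eta^2,1).\tag{14}$$

*Step 1: Variance against effective rank.* If $\alpha_j>L$, Proposition 2 gives $\alpha_j-\beta_j=O(\sqrt{\ln d})\le(L-1)^2/4$. Since $\sigma^2=\operatorname{avg}\beta_j^2=1+\eta^2-2\operatorname{avg}(\alpha_j-\beta_j)$, we get:

$$1+\eta^2/2\le\sigma^2\le1+\eta^2.$$

Also $D/\theta=\operatorname{avg}\beta_j^4/\sigma^4\le L^2$, and $D/\theta-1\le\operatorname{avg}(\beta_j^2-1)^2\le(L+1)^2\eta^2$. Therefore:

$$\ln(D/\theta)\le(L+1)^2\min(\eta^2,1).$$

Next, for large $r$:

$$r\,\frac{dm_r}{dr}=\int r\,\Phi^r(-\ln\Phi)\,ds\le\frac2{\sqrt{\ln r}}.\tag{15}$$

To see this, split the integral at $s_*=\sqrt{\ln r}$. Above $s_*$, we have $-\Phi\ln\Phi\le1-\Phi\le\phi/s_*$, so this part is at most $1/s_*$. The part below $s_*$ is at most $r\,\Phi(s_*)^{r-2}(s_*+1)$, which is smaller than any negative power of $r$.

It follows that:

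$$m_D-m_\theta=O\big((\ln d)^{1/6}\big)\min(\eta^2,1),\qquad(\sigma-1)m_\theta\ge\tfrac15\sqrt{\ln d}\,\min(\eta^2,1).$$

Hence:

$$\sigma m_\theta\ge m_D+\min(\eta^2,1).\tag{16}$$

*Step 2: The lower tail.* Proposition 4(a) applies to all $s\ge s_0=\sqrt{\ln d}$. Writing the difference of two means as the integral of the difference of their distribution functions, we obtain:

$$E[M]\ge\sigma m_\theta-\Delta,\qquad\Delta=\int_{-\infty}^{\sigma s_0}\big[P(M\le r)-\Phi(r/\sigma)^\theta\big]\,dr.$$

By (16), it suffices to show that $\Delta\le\frac12\min(\eta^2,1)$.

Suppose first that $\eta\ge1/d$. We have $P(M\le\sigma s_0)\le\Phi(s_0)^\theta\le\exp(-d^{1/3})$ and $M\ge w_D/\sqrt D$. By the Cauchy–Schwarz inequality:

$$\Delta\le E[\sigma s_0-M]^+\le(Ls_0+1)\exp(-d^{1/3}/2)\le\frac1{2d^2}.$$

Now suppose that $\eta<1/d$. Then $\delta=\max_j|\beta_j-1|\le\sqrt D\,\eta$ is small. So $\beta_j=\alpha_j$ for all $j$, and $A$ is nonsingular.

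The identity $\langle t_i,z_i\rangle=1$ reads $\sum_{j\le d}\alpha_jz_{ij}^2=d$. Therefore $\tilde p_i/p_i=(|z_i|^2+1)/D=1+O(\delta)$, and:

$$0\le\sum_i\tilde p_i\ln\frac{\tilde p_i}{p_i}\le\sum_ip_i\Big(\frac{\tilde p_i}{p_i}-1\Big)^2=O(\delta^2).$$

Since $\operatorname{avg}\alpha_j=1$, the geometric mean $\det(DS)^{1/(2D)}$ of the $\alpha_j$ lies between $1-O(\delta^2)$ and $1$. The same therefore holds for $\kappa$. Proposition 4(b) now gives:

$$\Delta\le F(\kappa,D\kappa^2)-F(\sigma,\theta),\qquad F(k,\vartheta)=\int_{-\infty}^{\sigma s_0}\Phi(r/k)^\vartheta\,dr.$$

The two arguments of $F$ are at distance $O(d^2\eta^2)$. On the segment joining them, $k=1+O(1/d)$ and $\vartheta=D-O(1)$. There, both partial derivatives of $F$ are:

$$O(s_0)\,\Phi(\sigma s_0/k)^{\vartheta-2}=O\big(\exp(-d^{1/3})\big).$$

Thus $\Delta\le\eta^2/2$, and (14) is proved.

*Step 3: Conclusion.* Comparing (13) and (14) gives $c=\sqrt D\,m_D/d=1/C_d$. This proves (2). By Section 2.1, equality holds for regular simplices.

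The comparison also gives $\eta=0$, so every normalized minimizer has $A=I_d/d$. Consequently $|t_i|^2=1/d$, $\sum_ip_it_i=0$ and $\sum_ip_it_it_i^\top=I_d/d^2$. These are John's conditions for the ball of radius $d^{-1/2}$ to be the smallest-volume ellipsoid containing $T$. A regular simplex inscribed in this ball has $E[h(w)]=1/C_d$. Since $E[h(w)]$ is proportional to the mean width, the uniqueness in Schmuckenschläger's theorem shows that the convex hull of $T$ is a regular simplex.

Finally, suppose that equality holds in (2) with $Z^N>0$. Then $T$, together with a vector $p$ maximizing $\operatorname{tr}A(T,p)$, is a minimizer of (3). The points with $p_i>0$ therefore have a regular simplex as their convex hull. The remaining points lie in this simplex, since otherwise deleting them would strictly decrease $E[h(w)]$. ■

### 2.5 Extensions To Absolute Values

For two-sided events, no centering or common term is needed. Proposition 3 then takes a simple form, valid in every dimension.

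**Theorem 2** *Let $\boldsymbol g\sim N(\boldsymbol 0,Q)$, and let $p$ be a probability vector with $\sigma^2=\sum_ip_iQ_{ii}>0$. Put $\theta=\sigma^4/\sum_{i,j}p_ip_jQ_{ij}^2$. Then for all $s>0$:*

$$P\big(\max_i|g_i|\le\sigma s\big)\le\bar\Phi(s)^\theta.\tag{17}$$

**Proof.** Repeat the proof of (9) with $y_i=t_i/(\sigma s)$, $\omega=p$ and $\mathcal K=\{u:|\langle y_i,u\rangle|\le1\text{ for all }i\}$. By symmetry, the minimizing tilt is $b=0$.

The density of $\langle y_i,U\rangle$ is the $N(0,\gamma_i)$ density times an even log-concave function supported in $[-1,1]$. That function is nonincreasing on $[0,1]$. Hence $E\langle y_i,U\rangle^2\le\gamma_i\bar V(1/\gamma_i)$, where $\bar V(s^2)$ is the variance of a standard normal variable conditioned to lie in $[-s,s]$. Explicitly:

$$1-\bar V(\tau)=\frac1{f(\tau)},\qquad f(\tau)=\int_0^1e^{\tau(1-u^2)/2}\,du.$$

Clearly $\bar V$ is increasing. Let $Y=1-u^2$, where $u$ has density proportional to the integrand. Then $0\le Y\le1$ and $E[Y]\ge2/3$, so $2(E[Y])^2\ge E[Y^2]$. This says that $2f'^2\ge ff''$, so $\bar V$ is concave.

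Thus (9) holds with $\bar V$ in place of $V$. The corresponding function $\Omega$ is $-\ln\bar\Phi(\sqrt\tau)$, and $\operatorname{tr}\Sigma=s^{-2}$. This gives (17). ■

**Remark:** For unit variances, Šidák's inequality [14] bounds the probability in (17) below by $\bar\Phi(s)^n$. The Gaussian Brascamp–Lieb inequality [6] bounds it above with exponent $n/\lambda_{\max}(Q)$. With uniform $p$, Theorem 2 gives the exponent $n^2/\operatorname{tr}Q^2$, which is at least as large.

**Theorem 3** *Let $d\ge d_0$, with $d_0$ enlarged if necessary. If $Q$ has rank at most $d$ and $\boldsymbol x\sim(\boldsymbol 0,Q)$, then:*

$$E\big[\max_i|x_i|\big]\le\frac{\sqrt d}{\bar m_d}\,E\big[\max_i|g_i|\big].\tag{18}$$

*Equality holds when $\boldsymbol x$ is uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$.*

**Proof.** The equality case is immediate. For the inequality, multiply $\boldsymbol x$ by an independent random sign. By Proposition 1, it then suffices to consider (3) over pairs $(T,p)$ that are symmetric under $t\mapsto-t$. Call this infimum $\bar c$. The example gives $\bar c\le\bar m_d/\sqrt d\le\sqrt{3\ln d/d}$.

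A normalized symmetric minimizer exists as in Section 2.2. Both optimality conditions in the proof of Proposition 2 are symmetric, so symmetric perturbations suffice to derive them. The rest of that proof is unchanged.

Now follow Section 2.4 with $D=d$, without the extra coordinate, and with $\hat t_{ij}=\sqrt d\,(\beta_j/\alpha_j)t_{ij}$. Then $E[M]\le\sqrt d\,\bar c$. The proof of (15) applies to $\bar\Phi$, so Step 1 gives $\sigma\bar m_\theta\ge\bar m_d$. Theorem 2 gives $E[M]\ge\sigma\bar m_\theta$. Hence $\bar c\ge\bar m_d/\sqrt d$. ■

## 3 Bounds On Expected kth Order Statistic

The constant in Theorem 1 does not depend on $n$. We can therefore apply the theorem to arbitrarily many linear functions of $\boldsymbol x$ at once.

**Theorem 4** *Let $d\ge d_0$, let $Q$ have rank at most $d$, and let $\boldsymbol x\sim(\boldsymbol 0,Q)$. For every convex, positively homogeneous function $f:\mathbb R^n\to\mathbb R$:*

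$$E[f(\boldsymbol x)]\le C_d\,E[f(\boldsymbol g)].\tag{19}$$

*In particular:*

$$E[x_{k:n}]\le\frac{C_d}{n-k+1}\sum_{i=k}^nE[g_{i:n}].\tag{20}$$

*The constant in (20) is attained whenever $n\ge(d+1)(n-k+1)$.*

**Proof.** The function $f$ is a limit, uniformly on the unit sphere, of maxima of finitely many linear functions. Any finite family of linear functions of $\boldsymbol x$ has zero means and a covariance matrix of rank at most $d$. So Theorem 1 gives (19).

As in [4], we bound $x_{k:n}$ by the average of $x_{k:n},\dots,x_{n:n}$. This average is convex and positively homogeneous, which gives (20). For equality, repeat each variable of Section 2.1 at least $n-k+1$ times. ■

**Remark:** The right side of (20) cannot be replaced by any multiple of $E[g_{k:n}]$, even in rank two. Suppose that $2\le n-k+1\le n/2$. Take $n-k$ copies of $\xi_1+\epsilon\xi_2$, one copy of $-\xi_1+\epsilon\xi_2$, and zeros for the remaining variables. Then $x_{k:n}=(\epsilon\xi_2-|\xi_1|)^+$. Its mean is $O(\epsilon^2)$ for normal $\xi$. It equals $\sqrt2\,\epsilon/4$ when $\xi$ is uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$.

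## 4 Applications

Throughout this section, $d\ge d_0$.

### 4.1 Application in option pricing

Consider the lookback payoff $\max(x_{n:n}-K,0)$ studied in [4]. Suppose that the asset prices all have mean $K$ and that their covariance matrix has rank at most $d$. Adding a constant variable does not change the rank. So, by Theorem 1, the worst-case price of the option is at most $C_d$ times its price in the normal model, for any number of dates and assets.

For arbitrary nonnegative means $\mu_i$, the expected maximum in the normal model is at least $\max_i\mu_i$, and it is at least its value for zero means. Hence $E[x_{n:n}]$ is at most $1+C_d$ times the normal value. We do not claim that this last constant is tight.

### 4.2 Application to convex bodies and normed spaces

Let $\mathcal K\subset\mathbb R^d$ be a convex body with support function $h$. Then $\mathcal K$ lies in an ellipsoid whose semi-axes $a_j$ satisfy:

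$$\Big(\sum_ja_j^2\Big)^{1/2}\le C_d\,E[h(w)].\tag{21}$$

To see this, choose a finitely supported distribution on $\mathcal K$ that maximizes $\operatorname{tr}A$, and translate so that its mean is zero. Now move mass $\epsilon$ to a point $t\in\mathcal K$. If $t$ were outside the range of $A$, the trace would increase by order $\sqrt\epsilon$. So $A$ is nonsingular, and differentiating in $\epsilon$ gives $\langle t,A^{-1}t\rangle\le\operatorname{tr}A$. This inequality defines an ellipsoid with $\sum_ja_j^2=(\operatorname{tr}A)^2$, and (21) follows from $c=1/C_d$.

If the smallest-volume ellipsoid containing $\mathcal K$ is the unit ball, then every enclosing ellipsoid has $\sum_ja_j^2\ge d$. So, for $d\ge d_0$, (21) contains the inequality of [13], and it requires no special position.

Finally, let $u_1,\dots,u_N$ be nonzero vectors in a $d$-dimensional normed space, and let $p_j$ be proportional to $\|u_j\|^2$. Let $\xi$ equal $\pm p_j^{-1/2}$ times the $j$th coordinate vector, with probability $p_j/2$ for each sign. The norm $\|\sum_j\xi_ju_j\|$ is a supremum of absolute values of linear functions of $\xi$ that span a space of dimension at most $d$. Theorem 3 therefore gives:

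$$\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\frac{\sqrt d}{\bar m_d}\;E\Big\|\sum_jw_ju_j\Big\|.$$

Equality holds for the coordinate vectors of $\ell_\infty^d$. Thus $\ell_\infty^d$ has the largest Gaussian cotype 2 constant, defined with first moments, among all $d$-dimensional normed spaces.

## 5 Summary

In this paper, we compared the worst-case and normal values of the expected highest order statistic for zero means and covariance rank at most $d$. For all sufficiently large $d$, the largest ratio is $C_d$, and it is attained exactly when the loadings have a regular simplex as their convex hull. For the same $d$, this constant applies to every sublinear function, and the tight constant for the largest absolute value is $\sqrt d/\bar m_d$. We expect that $R_d=C_d$ for every $d$, but our proof does not cover small $d$.
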